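# The exact phase length required for the oracle properties in a multiphase quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantile regression with deterministic design, in which the error quantile and some regression parameters change at unknown observations. The number of change-points is arbitrary, the jumps may be too small to detect, and the errors need not have any moment. Each phase contains at least $T$ of the $n$ observations. We prove that the minimax rate for a regression parameter which does not change is
$$n^{-1/2}+n^{-1/6}/T .$$
The second term disappears when the change-points are known. We then show that the oracle properties can be attained, uniformly over the changes, if and only if $T/n^{1/3}\to\infty$. In that case an adaptive LASSO quantile estimator attains them. Oracle inference therefore withstands $o(n^{2/3})$ separated change-points, whereas without separation the root-$n$ rate is lost beyond $n^{1/2}$ changes. None of our estimators locates the change-points.

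## 1. Introduction

Consider the regression model with $K+1$ phases
$$Y_i=b_r+\mathbf X_i^t\phi+\mathbf Z_i^t\gamma_r+\varepsilon_i,\qquad l_{r-1}<i\le l_r,\quad r=1,\dots,K+1, \tag{1}$$
where $0=l_0<l_1<\dots<l_{K+1}=n$. The regressors $\mathbf X_i\in\mathbb R^p$ and $\mathbf Z_i\in\mathbb R^{p'}$ are deterministic, with $p\ge1$ and $p'\ge0$ fixed. The errors are independent and identically distributed with $\tau$th quantile zero, so that $b_r$ is the $\tau$th quantile of the disturbance $b_r+\varepsilon_i$ in phase $r$. The number $K$ and the change-points $l_r$ are unknown.

At a change-point, $b_r$, $\gamma_r$ or both may jump. The components of $\phi$ are called *stable*. The coefficient of a variable that is irrelevant throughout the sample is stable, and so is every slope when only the error quantile changes.

An estimator has the oracle properties if it sets the zero parameters to zero with probability tending to one, and estimates the others with the limit law available when the true model is known. Ciuperca (2013) showed that the adaptive LASSO of Zou (2006), applied to the quantile process of each phase, keeps these properties when the change-points are estimated. There, $K$ and the jumps are fixed, and every phase has at least $n^a$ observations with $a>1/2$.

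That argument begins by locating the change-points. So do those of Bai (1998), Bai and Perron (1998), Oka and Qu (2011) and Lee et al. (2018). Recent high-dimensional work, such as Cho, Kley and Li (2024) and Cho and Li (2026), also concerns changes large enough to be found. Li and Müller (2009) treat stable parameters under undetectable instability, of local order $n^{-1/2}$.

We ask how far the principle that unknown change-points do not affect the oracle properties extends. We remove every condition on $K$ and on the jumps, and keep only a minimal phase length $T$. Put
$$\varrho_n=n^{-1/2}+n^{-1/6}/T .$$
We prove three results.

* The minimax rate for a stable parameter is $\varrho_n$, with no logarithmic gap (Theorems 2.3 and 3.3). This is also the order of the smallest stable coefficient that can be told from zero.
* The oracle properties for $\phi$ are attainable, uniformly over the changes, exactly when $T/n^{1/3}\to\infty$ (Theorems 2.3 and 4.2). For $T=n^a$, the condition is $a>1/3$.
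* If only the number of changes is restricted, the root-$n$ rate is attainable exactly when $K=O(n^{1/2})$ (Proposition 3.5).

The last statement agrees with known results on sparse nuisance parameters; see Zhang and Zhang (2014), Cai and Guo (2017) and, for a location parameter under sparse shifts, Kotekal and Gao (2024). The first two show that spacing moves the barrier from $n^{1/2}$ to $n^{2/3}$ changes. To our knowledge, neither $\varrho_n$ nor the exponent $1/3$ has been obtained before for this problem.

The closest idea we know is that of Hao, Niu and Xiao (2021), who use a minimal spacing to estimate a noise variance without bias and without locating the changes. Local differencing is classical in partially linear models (Yatchew, 1997). In panel quantile regression (Galvao, Gu and Volgushev, 2020; Chiang and Wu, 2026) the groups are known, so the difficulty studied here does not arise.

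Throughout, $c$ and $C$ are positive constants whose values may vary. They depend only on $p,p'$ and the constants $M,L$ introduced below, and in Section 4 also on the fixed quantities introduced there. We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $[x]$ for the integer part, $\mathbf u_j$ for the $j$th unit vector, and $\mathrm{TV}$ and $\mathrm{KL}$ for the total variation distance and the Kullback divergence. Finally,
$$d=p+p',\qquad \mathbf V_i=(\mathbf X_i,\mathbf Z_i),\qquad \theta_r=(\phi,\gamma_r),\qquad \beta_r=(b_r,\theta_r),$$
and the coordinates of $\beta_r$ are numbered $0,\dots,d$.

Section 2 contains the assumptions and the lower bounds. Section 3 constructs an estimator with rate $\varrho_n$. Section 4 studies the adaptive LASSO quantile estimator. The proofs are collected in Section 5.

## 2. Lower bounds for the multiphase model

Fix $M\ge2$ and an integer $L\ge 2d+1$, and put $T_*=\min(T,\lceil n^{1/3}\rceil)$. Cut the observations into consecutive *blocks* of length $L$. A block is *regular* if it contains distinct indices $i_0,i_1,i_1',\dots,i_d,i_d'$ such that the matrix with rows $(\mathbf V_{i_a}-\mathbf V_{i'_a})^t$, $1\le a\le d$, has all its singular values at least $1/M$. In each regular block we fix one such choice, depending only on the design.

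**(A1)** $\|\mathbf V_i\|\le M$ for all $i$, and every interval of $T_*$ consecutive observations contains at least $T_*/M$ regular blocks.

**(A2)** The errors have distribution function $F$ with $F(0)=\tau$ and density $f\le M$. Some interval of length $M$ has probability at least $1/2$.

**(A3)** $l_r-l_{r-1}\ge T$ for all $r$, and $\max_j|\phi_j|\le M$.

With suitable $M$ and $L$, assumption (A1) holds for every periodic design with nonsingular covariance, once $T_*$ exceeds a constant. By Hoeffding's inequality, it also holds almost surely, for large $n$, for a bounded i.i.d. design with nonsingular covariance, provided $T$ exceeds a sufficiently large multiple of $\log n$. Assumption (A2) covers the Gaussian, exponential and Cauchy laws. The parameters $b_r$ and $\gamma_r$ are unrestricted.

For a given design, let $\mathcal P_n(T)$ be the set of laws (1) satisfying (A2) and (A3). Let $\mathcal G_n(T)$ be the subset in which the errors are Gaussian with variance 2 and all $\gamma_r$ vanish. The lower bounds hold already in $\mathcal G_n(T)$, and for every bounded design.

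The first lemma is a conditional form of the moment comparison for Gaussian mixtures used by Cai and Low (2011) and Wu and Yang (2020).

**Lemma 2.1.** *Let $\mathbf y$ be a bounded centred random vector, $\zeta$ a bounded random variable, and $G$ a standard Gaussian vector independent of $(\zeta,\mathbf y)$.*

*(i) We have*
$$\mathbb E\big(\mathbb E[\zeta\mid \mathbf y+G]\big)^2\le \exp\big(\mathbb E\|\mathbf y\|^2/2\big)\sum_{k\ge0}\frac{\|\mathbb E[\zeta\,\mathbf y^{\otimes k}]\|^2}{k!}.$$

*(ii) If $\sigma$ is an independent fair sign, the divergence of the law of $\mathbf y+G$, or of $-\mathbf y+G$, from that of $\sigma\mathbf y+G$ satisfies*
$$\mathrm{KL}\le \exp\big(\mathbb E\|\mathbf y\|^2/2\big)\sum_{k\ge3,\ k\text{ odd}}\frac{\|\mathbb E[\mathbf y^{\otimes k}]\|^2}{k!}.$$

The next result shows that small, well separated jumps of the error quantile can imitate the effect of any bounded regressor.

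**Proposition 2.2.** *Suppose that $\|\mathbf V_i\|\le M$ for all $i$. Let $t>0$ satisfy $T^3t^2\le1$, and let $\phi^\pm\in[-M,M]^p$ satisfy $\phi^+-\phi^-=2t\mathbf u_j$. There are finite mixtures $Q^+$ and $Q^-$ of laws in $\mathcal G_n(T)$, with stable parameters $\phi^+$ and $\phi^-$ respectively, such that*
$$\mathrm{TV}(Q^+,Q^-)\le C\big(t\sqrt T+\sqrt n\,T^3t^3\big). \tag{2}$$

In a regular parametric model this distance would be of order $\sqrt n\,t$. Both parts of the following theorem come from the cube in (2).

**Theorem 2.3.** *Suppose that $\|\mathbf V_i\|\le M$ for all $i$, and let $1\le j\le p$.*

*(i) There is $c>0$ such that, for all $1\le T\le n$, every estimator satisfies*
$$\sup_{\mathcal G_n(T)}\mathbb P\big[|\hat\phi_j-\phi_j|\ge c\varrho_n\big]\ge1/4 .$$
*For every test of $\phi_j=0$ against $\phi_j=2c\varrho_n$, the two maximal error probabilities have sum at least $1/2$.*

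*(ii) Suppose that $\liminf T/n^{1/3}<\infty$. There is no estimator and no $\sigma>0$ such that $\sqrt n(\hat\phi_j-\phi_j)$ converges in law to $\mathcal N(0,\sigma^2)$ along every sequence of laws in $\mathcal G_n(T)$ with $\phi=\phi_j\mathbf u_j$ and $\phi_j\to1$.*

**Remark 2.4.** In the least favourable models, the dates and signs of the jumps are correlated with the increments of the regressor. This can happen when movements of a regressor trigger the breaks, and a fixed-design formulation allows it. The theorem makes no claim about the risk averaged over a random design drawn independently of the breaks.

## 3. Optimal estimation of the stable parameters

### 3.1. Block estimators

In a regular block, let $\hat\theta$ solve the $d$ equations
$$Y_{i_a}-Y_{i'_a}=(\mathbf V_{i_a}-\mathbf V_{i'_a})^t\hat\theta ,$$
and put $\hat\beta=(Y_{i_0}-\mathbf V_{i_0}^t\hat\theta,\ \hat\theta)$. This statistic is linear in the responses, with coefficients bounded by $C$. It is therefore the sum of a deterministic *centre* and a *noise*, the latter obtained by replacing $Y$ with $\varepsilon$.

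The centre is $\beta_r$ when the block lies in phase $r$. When the block lies in the union of phases $r$ and $r+1$, the centre is within $C\|\beta_{r+1}-\beta_r\|$ of $\beta_r$.

**Lemma 3.1.** *Under (A1) and (A2), let $S$ be either a coordinate $j\ge1$ of the noise of a regular block, or a coordinate $j\ge0$ of the difference of the noises of two distinct regular blocks. Then $S$ is symmetric, has a density, and*
$$c\min(u,1)\le \mathbb E\,\mathrm{sgn}(S+u)\le C\min(u,1),\qquad u>0 .$$

Group the regular blocks, in order, two by two into *units* $k=1,\dots,N$. Let $\hat\beta_k$ be computed from the first block of unit $k$. Let $U_k$ be the estimate of $\phi_j$ computed from its second block.

A unit is *pure* if it lies in one phase, and *mixed* otherwise. Set
$$m=[T_*/(30M)]$$
and suppose $m\ge1$. By (A1) and (A3), each phase contains at least $30m$ regular blocks, hence at least $14m$ pure units. Consequently
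$$N\ge 14m(K+1),\qquad cn\le N\le n. \tag{3}$$
Each change-point mixes at most one unit, and each mixed unit is mixed by exactly one change-point.

### 3.2. Behaviour of the weights

The median of the $U_k$ is biased by the mixed units. We correct it with two kinds of weights. For $0\le a\le d$, define the sign statistics
$$D_a(k,k')=m^{-1/2}\sum_{s=1}^m\mathrm{sgn}\big(\hat\beta_{k'+s,a}-\hat\beta_{k+s,a}\big).$$
Let $\chi(y)=\max(-4,\min(y,4))$ and $A\ge1$. For $m<k\le N-5m$, put
$$\alpha_k=\mathbb 1\Big\{\max_a|D_a(k-m-1,k)|\le A\Big\}, \tag{4}$$
$$w_k=\sum_{a=0}^d\chi\big(D_a(k,k+3m)\big)\,\chi\big(D_a(k+m,k+4m)\big). \tag{5}$$

The weight $\alpha_k$ discards a unit when the data on its two sides visibly differ. This deals with the large jumps.

The weight $w_k$ deals with the invisible ones. By (A3), a change shortly *after* unit $k$ rules out a change *inside* unit $k$. The weight $w_k$ measures the evidence for such a later change, and its mean is exactly zero when there is none. It is often negative.

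Put
$$\kappa_r=\min\big(1,\max_a|\beta_{r+1,a}-\beta_{r,a}|\big),\qquad e_r=\min(1,m\kappa_r^2).$$
We say that $k$ *sees* the change $r$ if the units $k+1,\dots,k+5m$ contain observations from both phases $r$ and $r+1$. An index sees at most one change, and a mixed unit sees none.

**Lemma 3.2.** *Suppose that (A1)–(A3) hold.*

*(i) If the units $k-m,\dots,k+m$ lie in one phase, then $\mathbb E\alpha_k\ge1-(d+1)/A^2$. If unit $k$ is mixed by the change $r$, then $\kappa_r\,\mathbb E\alpha_k\le CA\sqrt{e_r/m}$.*

*(ii) If $k$ sees no change, then $\mathbb Ew_k=0$. At most $5m$ indices see the change $r$. All of them satisfy $\mathbb Ew_k\ge-Ce_r/\sqrt m$, and at least $m$ of them satisfy $\mathbb Ew_k\ge ce_r$.*

### 3.3. A median with signed weights

Take
$$A=\sqrt{2(d+1)},\qquad \omega=m\,n^{-1/3},\qquad \delta=n^{-1/6}/m .$$
Then $\omega\le1$, and $\delta$ is of order $\varrho_n$. Consider the process
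$$\Psi(t)=\frac1n\sum_{k=m+1}^{N-5m}(\omega\alpha_k+w_k)\,\mathrm{sgn}(U_k-t). \tag{6}$$
Let $\tilde\phi_j$ be the smallest point $t$ of the grid $\delta\mathbb Z\cap[-M-1,M+1]$ such that $\Psi(t)\le0$. If there is none, take the largest grid point.

**Theorem 3.3.** *There are constants $T_0$ and $C$ such that, under (A1), if $T_*\ge T_0$, then for all $B>0$ and $1\le j\le p$,*
$$\sup_{\mathcal P_n(T)}\mathbb P\big[|\tilde\phi_j-\phi_j|>B\varrho_n\big]\le C\big(B^{-1}+n^{-1/6}\big).$$

Together with Theorem 2.3(i), this identifies $\varrho_n$ as the minimax rate. In particular, the rate is $n^{-1/6}$ for phases of bounded length, and it is $n^{-1/2}$ exactly when $T$ is at least of order $n^{1/3}$.

**Remark 3.4.** The estimator $\tilde\phi_j$ does not require knowing which other coefficients are stable. With sliding sums and one sorting, it takes $O(n\log n)$ operations.

If all nonzero $|\phi_j|$ exceed a level $\underline\phi_n$ with $\underline\phi_n/\varrho_n\to\infty$, thresholding $\tilde\phi$ at $\underline\phi_n/2$ selects the variables consistently. By Theorem 2.3(i), the order $\varrho_n$ cannot be lowered.

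If the change-points were known, the median of the $U_k$ over the pure units would have rate $n^{-1/2}$, by Lemma 3.1. The term $n^{-1/6}/T$ is thus entirely the price of not knowing them.

The next proposition shows that the spacing, and not only the number of changes, is responsible for the exponent $1/3$.

**Proposition 3.5.** *Suppose that $\|\mathbf V_i\|\le M$ and that there are at least $n/M$ regular blocks. Replace the length condition in (A3) by $K\le K_n$. Then $\phi_j$ can be estimated uniformly at rate $n^{-1/2}$ if and only if $K_n=O(\sqrt n)$.*

## 4. Adaptive LASSO quantile estimator and oracle properties

In this section $T/n^{1/3}\to\infty$. Put
$$q=\Big[\min\big(\log n,\ (T/n^{1/3})^{1/2}\big)\Big],$$
and group all the blocks into consecutive *cells* of $q$ blocks. To obtain a limit law we need two further assumptions.

**(A1bis)** There are a positive definite matrix $\Sigma$ and a sequence $\epsilon_n\to0$ with the following property. Call a cell *good* if it has at least $q/M$ regular blocks and the empirical covariance matrix of its $\mathbf V_i$ is within $\epsilon_n$ of $\Sigma$. In every interval of $\lceil n^{1/3}\rceil$ observations, a proportion at least $1-\epsilon_n$ lies in good cells.

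**(A4)** The law $F$ does not depend on $n$, the density $f$ is Lipschitz near 0, and $f(0)>0$.

The periodic and i.i.d. designs of Section 2 satisfy (A1bis), the latter almost surely, again by Hoeffding's inequality. Write
$$\Upsilon=\Sigma_{XX}-\Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{ZX},$$
with $\Upsilon=\Sigma$ when $p'=0$.

We keep only the good cells and number them $k=1,\dots,N'$. Like units, they are pure or mixed. Let $h$ be the smallest odd integer not less than $q^{3/4}$. The first $2h+1$ regular blocks of each cell are used as follows.

* The first block gives $\hat\beta_k$. From these statistics we compute weights $\alpha_k$ by (4), now with $A=\sqrt q$ and with $m'=\lceil n^{1/3}\rceil$ in place of $m$.
* The next $h$ blocks give $\hat\gamma$, the coordinatewise median of their estimates of $\gamma_r$.
* The last $h$ blocks give the coordinatewise median $\check\theta=(\check\phi,\check\gamma)$ of their estimates of $\theta_r$. They also give $\check b$, the empirical $\tau$th quantile of their $h$ values $Y_{i_0}-\mathbf V_{i_0}^t\check\theta$.

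Let $\mathcal C_k$ be the set of the remaining $n_0=(q-2h-1)L$ observations of the cell. For $i\in\mathcal C_k$, let $\mathbf a_i$ be the residual of the least squares regression of $\mathbf X_i$ on $(1,\mathbf Z_i)$ over $\mathcal C_k$. For large $n$, uniformly in $k$,
$$\|\mathbf a_i\|\le C,\qquad\sum_{\mathcal C_k}\mathbf a_i=0,\qquad \sum_{\mathcal C_k}\mathbf a_i\mathbf Z_i^t=0,\qquad\sum_{\mathcal C_k}\mathbf a_i\mathbf X_i^t=\sum_{\mathcal C_k}\mathbf a_i\mathbf a_i^t=qL\,(\Upsilon+o(1)). \tag{7}$$

With $\psi_\tau(y)=\tau-\mathbb 1_{y\le0}$, define for $\varphi\in\mathbb R^p$
$$R_{ii'}(\varphi)=Y_i-\mathbf X_i^t\varphi-\check b-\tfrac12(\mathbf Z_i+\mathbf Z_{i'})^t\check\gamma-\tfrac12(\mathbf Z_i-\mathbf Z_{i'})^t\hat\gamma ,$$
$$\mathbf s_k(\varphi)=\frac1{n_0}\sum_{i,i'\in\mathcal C_k}(\mathbf a_i-\mathbf a_{i'})\,\psi_\tau\big(R_{ii'}(\varphi)\big).$$
The use of two independent estimates of $\gamma_r$ makes this quantile score exactly unbiased in a pure cell, even for asymmetric errors. The score is also close to the ideal one,
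$$\mathbf s_k^0=\sum_{i\in\mathcal C_k}\mathbf a_i\psi_\tau(\varepsilon_i).$$

**Lemma 4.1.** *Under (A1), (A1bis) and (A2)–(A4), let $\mathbf v=\mathbf v_n=O(n^{-1/2})$ be deterministic. The following statements hold uniformly in $k$.*

*(i) In a pure cell, $\mathbb E\,\mathbf s_k(\phi)=0$,*
$$\mathbb E\,\mathbf s_k(\phi+\mathbf v)=-qL\big(f(0)\Upsilon+o(1)\big)\mathbf v,\qquad \mathbb E\|\mathbf s_k(\phi+\mathbf v)-\mathbf s_k^0\|^2=o(q).$$

*(ii) In a cell mixed by the change $r$, $\|\mathbb E\,\mathbf s_k(\phi+\mathbf v)\|\le Cq(\kappa_r+\|\mathbf v\|)$.*

Put
$$\Psi^*(\varphi)=n^{-1/2}\sum_{k=m'+1}^{N'-m'}\alpha_k\,\mathbf s_k(\varphi).$$
Let $\tilde\phi$ be the estimator of Section 3. Let $\hat{\mathbf J}$ be the symmetric part of the matrix with columns $\Psi^*(\tilde\phi)-\Psi^*(\tilde\phi+n^{-1/2}\mathbf u_j)$, replaced by the identity if it is not positive definite. Define
$$\hat\phi=\tilde\phi+n^{-1/2}\hat{\mathbf J}^{-1}\Psi^*(\tilde\phi).$$
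As in Wang and Leng (2007), we add the adaptive penalty to a quadratic approximation. For $g>0$, the adaptive LASSO quantile estimator is
$$\hat\phi^*=\operatorname*{arg\,min}_{\varphi}\Big\{\frac n2(\varphi-\hat\phi)^t\hat{\mathbf J}(\varphi-\hat\phi)+\lambda_n\sum_{j=1}^p\frac{|\varphi_j|}{|\hat\phi_j|^{g}}\Big\}, \tag{8}$$
where $\varphi_j$ is set to zero if $\hat\phi_j=0$.

**Theorem 4.2.** *Suppose that (A1), (A1bis) and (A2)–(A4) hold, and that*
$$T/n^{1/3}\to\infty,\qquad n^{-1/2}\lambda_n\to0,\qquad n^{(g-1)/2}\lambda_n\to\infty .$$
*Consider any sequence of models (1) in which $\mathcal A=\{j:\phi_j\ne0\}$ is fixed and $\min_{j\in\mathcal A}|\phi_j|$ is bounded away from zero. The quantities $K,l_r,b_r,\gamma_r$ may vary arbitrarily with $n$. Then:*

*(i) $\displaystyle \sqrt n(\hat\phi^*-\phi)_{\mathcal A}\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{\tau(1-\tau)}{f^2(0)}\Upsilon_{\mathcal A}^{-1}\Big)$, where $\Upsilon_{\mathcal A}$ is the submatrix of $\Upsilon$ with indices in $\mathcal A$;*

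*(ii) $\mathbb P\big[\{j:\hat\phi^*_j\neq0\}=\mathcal A\big]\to1$.*

**Remark 4.3.** The law in (i) is that of the quantile estimator which knows $\mathcal A$, in a model with no change-point at all. By Theorem 2.3(ii), no estimator satisfies (i) along all these sequences if $T/n^{1/3}$ does not tend to infinity, even with a larger variance.

Our upper bounds assume that a lower bound $T$ on the phase length is known, and that the error law changes only by translation. Changes in its shape are not covered.

## 5. Proofs

The Propositions and Theorems are proved first. The Lemmas are proved in Subsection 5.2.

### 5.1. Proposition and Theorem proofs

**Proof of Proposition 2.2.** Write $x_i=X_{ij}$ and $\mathbf x=(x_i)_{i\le n}$. Subtract the known quantity $\mathbf X_i^t(\phi^++\phi^-)/2+\mathbb E\varepsilon_i$ from $Y_i$. The observation becomes
$$\pm t\mathbf x+\mathbf b+G+G',$$
where $\mathbf b$ is the step function with values $b_r$, and $G,G'$ are independent standard Gaussian vectors. Put $\kappa=32MTt$. Then $T\kappa^2=(32M)^2T^3t^2\le C$.

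*Step I. Construction of the mixtures.* Let $I_s=\{(s-1)T+1,\dots,sT\}$ and $\mathcal S=\{2,\dots,[n/T]-2\}$. Independently for $s\in\mathcal S$, draw a fair sign $\sigma_s$ and a date $\ell_s\in\{(s-1)T,\dots,sT\}$ with
$$\mathbb P[\ell_s<i\mid\sigma_s]=\frac{i-(s-1)T}{T+1}-\frac{\sigma_sx_i}{4MT},\qquad i\in I_s .$$
This defines a distribution, because the last term is at most $1/(2(T+1))$ in absolute value.

Let $B_s$ be the vector equal to $\kappa\sigma_s$ on $\{\ell_s+1,\dots,(s+1)T\}$ and to zero elsewhere. If $k$ is odd and $i_1,\dots,i_k\in I_s\cup I_{s+1}$ have minimum $i$, then
$$\mathbb E\prod_{a=1}^kB_{s,i_a}=\kappa^k\,\mathbb E[\sigma_s\mathbb 1_{\ell_s<i}]=-8t\kappa^{k-1}x_i\mathbb 1_{i\in I_s}. \tag{9}$$

Let $(\eta_s)_{s\in\mathbb Z}$ be further independent Bernoulli$(1/2)$ variables, and set
$$H_s=\eta_s(1-\eta_{s-1})(1-\eta_{s-2}).$$
Then $\mathbb EH_s=1/8$, and two indices with $H_s=1$ differ by at least 3. Every phase of $\sum_{s\in\mathcal S}H_sB_s$ therefore has length at least $T$, including the first and the last.

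Let $Q^\pm$ be the law obtained with $\mathbf b=\pm\sum_{\mathcal S} H_sB_s$. Put $\bar B_s=B_s-\mathbb EB_s$. By (9) with $k=1$,
$$t\mathbf x+\sum_{\mathcal S}H_sB_s=\mathbf r+\xi+\sum_{\mathcal S}H_s\bar B_s .$$
Here $\xi_i=tx_i(1-8H_s)$ for $i\in I_s$, $s\in\mathcal S$, and $\xi_i=0$ otherwise. The vector $\mathbf r$ equals $t\mathbf x$ on the remaining indices, of which there are at most $4T$, and is zero elsewhere.

Removing the deterministic vector $\pm\mathbf r$ changes $Q^\pm$ by at most $\|\mathbf r\|\le Ct\sqrt T$ in total variation. From now on it is removed.

*Step II. Symmetrization of the jumps.* The entries of $\mathbb EB_s$ are at most $8Mt=\kappa/(4T)$ in absolute value. Expand a product of $k$ entries of $\bar B_s$, with $k$ odd. Each of the $2^k$ terms has expectation at most $\kappa^k/(4T)$ in absolute value: either it contains a factor from $\mathbb EB_s$, or it is given by (9). Since $\bar B_s$ is supported on $2T$ indices,
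$$\|\mathbb E\bar B_s^{\otimes k}\|^2\le(8T\kappa^2)^k/T^2,\qquad k\text{ odd}.$$

Let $\sigma'_s$ be new independent fair signs, and put $\Gamma=\sum_{\mathcal S} H_s\sigma'_s\bar B_s$. Given $(\eta_s)$, the vector $\xi$ is fixed, and the nonzero vectors $H_s\bar B_s$ are independent with disjoint supports. There are at most $n/T$ of them.

By Lemma 2.1(ii), the conditional divergence of $\pm\xi\pm\sum H_s\bar B_s+G$ from $\pm\xi+\Gamma+G$ is thus at most
$$C\,\frac nT\,\frac{(T\kappa^2)^3}{T^2}\le CnT^6t^6 .$$
Averaging over $(\eta_s)$ and adding $G'$ cannot increase the divergence. By Pinsker's inequality, the two laws to be compared are within $C\sqrt nT^3t^3$ of those of $\pm\xi+\Gamma+G+G'$.

*Step III. Reversal of the sign of $\xi$.* The $H_s$ are dependent, so the last two laws are not products. We join them by a rotation, as in Gaussian interpolation arguments. Let $\xi'$ be an independent copy of $\xi$, built from variables $\eta'_s$. For $0\le\nu\le\pi$, put
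$$\mathbf y(\nu)=\Gamma+\xi\cos\nu+\xi'\sin\nu,\qquad \dot{\mathbf y}(\nu)=-\xi\sin\nu+\xi'\cos\nu .$$
The vectors $\xi,\xi'$ are centred, independent and equally distributed, and $\Gamma$ is centred given $(\xi,\xi')$. Hence
$$\mathbb E\dot y_i=0,\qquad\mathbb E[\dot y_i\,y_{i'}]=0\qquad\text{for all }i,i'. \tag{10}$$

Let $E$ be a Borel set and $\Phi_E(y)=\mathbb P[y+G'\in E]$. Its gradient is $\mathbb E[G'\mathbb 1_E(y+G')]$, which has norm at most 1. Therefore
$$\Big|\frac{d}{d\nu}\mathbb E\,\Phi_E(\mathbf y+G)\Big|=\big|\mathbb E\big[\nabla\Phi_E(\mathbf y+G)^t\dot{\mathbf y}\big]\big|\le\Big(\sum_{i=1}^n\mathbb E\big(\mathbb E[\dot y_i\mid\mathbf y+G]\big)^2\Big)^{1/2}. \tag{11}$$

Let $\Theta_s$ collect those of the variables $\eta_s,\eta'_s,\sigma_s,\sigma'_s,\ell_s$ that are defined. The $\Theta_s$ are independent. For $i\in I_s$, the variable $\dot y_i$ depends only on $\Theta_{s-2},\dots,\Theta_s$, and $y_i$ depends only on $\Theta_{s-3},\dots,\Theta_s$.

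Fix $i\in I_s$, and let $\mathcal F$ be generated by the $\Theta_{s'}$ with $s'\notin[s-5,s+3]$. We claim that (10) remains true conditionally on $\mathcal F$. First, $\dot y_i$ is independent of $\mathcal F$. Next, let $i'\in I_{s'}$. If $s-2\le s'\le s+3$, the pair $(\dot y_i,y_{i'})$ is independent of $\mathcal F$. For any other $s'$, the centred variable $\dot y_i$ is independent of $(y_{i'},\mathcal F)$. The claim follows.

The vector $\mathbf y-\mathbb E[\mathbf y\mid\mathcal F]$ is supported on $I_{s-5}\cup\dots\cup I_{s+6}$, and its entries are bounded by $C\kappa$. Its squared norm is thus at most $CT\kappa^2$. Moreover $|\dot y_i|\le Ct$.

Apply Lemma 2.1(i) to this vector, conditionally on $\mathcal F$, with $\zeta=\dot y_i$. The terms $k=0$ and $k=1$ vanish, and so
$$\mathbb E\big(\mathbb E[\dot y_i\mid\mathbf y+G]\big)^2\le\mathbb E\big(\mathbb E[\dot y_i\mid\mathbf y+G,\mathcal F]\big)^2\le Ct^2(T\kappa^2)^2\le CT^6t^6 .$$
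Insert this in (11) and integrate over $[0,\pi]$. The laws of $\pm\xi+\Gamma+G+G'$ are within $C\sqrt nT^3t^3$ of each other. The three steps give (2). ∎

**Proof of Theorem 2.3.** (i) Take $t=c\varrho_n$, $\phi^-=0$ and $\phi^+=2t\mathbf u_j$.

If $T\le n^{1/3}$, then $t\le2cn^{-1/6}/T$, so that $T^3t^2\le4c^2$. For small $c$, Proposition 2.2 applies and gives $\mathrm{TV}\le C(c+c^3)$. If $T>n^{1/3}$, then $t\le2cn^{-1/2}$, and the two Gaussian laws without change-points satisfy $\mathrm{TV}\le Cc$.

In both cases $\mathrm{TV}\le1/2$ for small $c$, which proves the statement on tests. The statement on estimators follows by considering the test $\hat\phi_j\ge t$.

(ii) Along a subsequence, $T\le C_1n^{1/3}$ for some $C_1$. Take $t=u/\sqrt n$ with $u>0$ small and fixed, and $\phi^\pm=(1\pm t)\mathbf u_j$. Proposition 2.2 gives
$$\limsup\mathrm{TV}(Q^+,Q^-)\le CC_1^3u^3 .$$
Convergence along every sequence of laws implies uniform convergence over the components of $Q^\pm$. An estimator as in the statement would therefore satisfy
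$$Q^+[\hat\phi_j>1]-Q^-[\hat\phi_j>1]\longrightarrow\mathbb P\big[|\mathcal N(0,\sigma^2)|\le u\big].$$
The limit is of order $u$ as $u\to0$, which contradicts the bound of order $u^3$. ∎

**Proof of Theorem 3.3.** Let $t=\phi_j-u$ be a grid point with $u>0$, and put
$$\mu_k=\mathbb E\,\mathrm{sgn}(U_k-t),\qquad \bar e=\frac mn\sum_{r=1}^Ke_r .$$
Since $u\le2M+1$, Lemma 3.1 gives $cu\le\mu_k\le Cu$ for a pure unit. For a unit mixed by the change $r$, it gives $\mu_k\ge-C\kappa_r$. The weights are computed from the first blocks of the units, so they are independent of all the $U_k$.

*Step I. The mean.* By (3), at least $N-6m-(2m+1)K\ge N/2$ indices in (6) have the units $k-m,\dots,k+m$ in one phase. For these, $\mathbb E\alpha_k\ge1/2$. Lemma 3.2(i) yields
$$\frac\omega n\sum_k\mathbb E\alpha_k\,\mu_k\ge c\,\omega u-\frac{C\omega}{n\sqrt m}\sum_r\sqrt{e_r}.$$
Since $K\le n/m$, the Cauchy–Schwarz inequality gives $\sum_r\sqrt{e_r}\le(n/m)\sqrt{\bar e}$. Also $\sqrt\omega\,m^{-3/2}=\delta$. The subtracted term is therefore at most
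$$C\delta\sqrt{\omega\bar e}\le C\delta(\omega+\bar e).$$

Only the indices that see a change have $\mathbb Ew_k\ne0$, and their units are pure. By Lemma 3.2(ii),
$$\frac1n\sum_k\mathbb Ew_k\,\mu_k\ge\frac un\sum_r\big(cm-C\sqrt m\big)e_r\ge c\,\bar e\,u ,$$
provided that $m$ exceeds a constant. This determines $T_0$.

Adding the two bounds gives $\mathbb E\Psi(t)\ge(\omega+\bar e)(cu-C\delta)$. Hence there is a constant $B_0\ge1$ such that
$$\mathbb E\Psi(t)\ge c\,\omega u\qquad\text{whenever }u\ge B_0\delta . \tag{12}$$

*Step II. The variance.* Given the weights, the terms of (6) are bounded and independent, so the conditional variance is at most $C/n$. The conditional mean is $n^{-1}\sum_k(\omega\alpha_k+w_k)\mu_k$.

Weights whose indices differ by more than $6m$ are independent. The pure units thus contribute at most $Cmu^2/n$ to the variance of the conditional mean. The mixed units are more than $6m$ apart, and contribute at most $CK/n^2$. Therefore
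$$\mathrm{Var}\,\Psi(t)\le C(1+mu^2)/n .$$

*Step III. Conclusion.* Since $n\omega^2=\delta^{-2}$, relation (12) and Chebyshev's inequality give
$$\mathbb P[\Psi(t)\le0]\le C\big(\delta^2/u^2+m\delta^2\big),\qquad u\ge B_0\delta .$$
The same argument, with all signs reversed, bounds $\mathbb P[\Psi(\phi_j+u)\ge0]$.

Let $B\ge B_0$. Sum these bounds over the grid points at distance at least $B\delta$ from $\phi_j$, of which there are at most $C/\delta$. The sum is at most
$$C/B+Cm\delta=C/B+Cn^{-1/6}.$$
Outside an event of this probability, $\Psi(t)$ has the sign of $\phi_j-t$ at all these points, and then $|\tilde\phi_j-\phi_j|\le(B+1)\delta$. Since $\delta\le C\varrho_n$, the theorem follows. Small values of $B$ are covered by increasing $C$. ∎

**Proof of Proposition 3.5.** Consider the estimates of $\phi_j$ from all the regular blocks. At most $K_n$ of these blocks contain a change. By Lemma 3.1, whose proof uses only the boundedness part of (A1), the sum of the signs of these estimates about $\phi_j-u$ has mean at least $cnu-2K_n$ for $0<u\le1$. Its variance is at most $n$. A symmetric bound holds at $\phi_j+u$. Their median therefore has error $O_{\mathbb P}(n^{-1/2}+K_n/n)$, uniformly. This proves sufficiency.

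Conversely, suppose that $K_n/\sqrt n\to\infty$ along a subsequence, where we may assume $K_n\le n$. Put $\epsilon=K_n/(4n)$ and $t=c\,\epsilon^{2/3}n^{-1/6}$. Then $t\le\epsilon$ for large $n$, and $t\sqrt n\to\infty$.

Take Gaussian errors of variance 2, $\phi^\pm=\pm t\mathbf u_j$, and intercepts $\mp tx_i\eta_i/\epsilon$, where $x_i=X_{ij}$ and the $\eta_i$ are independent Bernoulli$(\epsilon)$ variables. The number of changes is at most $2\sum_i\eta_i$. It exceeds $K_n$ with probability $o(1)$, so conditioning on the constraint alters the mixtures by $o(1)$.

The signals are $\pm y_i$, with $y_i=tx_i(1-\eta_i/\epsilon)$. These variables are independent and centred, with $|y_i|\le Mt/\epsilon$ and $|\mathbb Ey_i^k|\le\epsilon(Mt/\epsilon)^k$ for $k\ge2$. By Lemma 2.1(ii), both mixtures have divergence at most $Cnt^6/\epsilon^4=Cc^6$ from one common law. For small $c$, their total variation distance is eventually at most $1/2$. The rate $n^{-1/2}$ is therefore impossible. ∎

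**Proof of Theorem 4.2.** By the definition of $q$ and by (A1bis),
$$K\le n/T\le n^{2/3}/q^2,\qquad N'qL/n\to1 .$$
For large $n$, each phase contains at least $m'$ pure cells. The proof of Lemma 3.2(i) uses only this property of the spacing, so that statement applies to cells, with $m'$ in place of $m$. In particular,
$$\sum_k\mathbb E(1-\alpha_k)\le CN'/q+(2m'+1)K=o(N'). \tag{13}$$
Here and below, sums are over $m'<k\le N'-m'$.

*Step I. Asymptotic linearity.* Put $\Xi_n=n^{-1/2}\sum_k\mathbf s_k^0$. By (7) and Lindeberg's theorem, $\Xi_n$ converges in law to $\mathcal N(0,\tau(1-\tau)\Upsilon)$. We show that, for every deterministic $\mathbf v=O(n^{-1/2})$,
$$\Psi^*(\phi+\mathbf v)=\Xi_n-f(0)\Upsilon\sqrt n\,\mathbf v+o_{\mathbb P}(1). \tag{14}$$

Write $\mathbf s_k=\mathbf s_k(\phi+\mathbf v)$. The pairs $(\mathbf s_k,\mathbf s_k^0)$ are independent of one another and of all the $\alpha_k$. The vectors
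$$\alpha_k(\mathbf s_k-\mathbb E\mathbf s_k)-\mathbf s_k^0=\alpha_k(\mathbf s_k-\mathbb E\mathbf s_k-\mathbf s_k^0)-(1-\alpha_k)\mathbf s_k^0$$
are thus centred and uncorrelated. Use Lemma 4.1(i) in the pure cells, the bound $\|\mathbf s_k\|+\|\mathbf s_k^0\|\le Cq$ in the mixed cells, and (13). The sum of their second moments is at most
$$o(q)N'+Cq^2K+Cq\,o(N')=o(n).$$
Hence $\Psi^*(\phi+\mathbf v)=\Xi_n+n^{-1/2}\sum_k\alpha_k\mathbb E\mathbf s_k+o_{\mathbb P}(1)$.

By Lemma 4.1(i) and (13), the pure cells contribute $-f(0)\Upsilon\sqrt n\,\mathbf v+o_{\mathbb P}(1)$ to the second term. By Lemmas 4.1(ii) and 3.2(i), the contribution of the mixed cells has expected norm at most
$$\frac{CqK}{\sqrt n}\Big(\sqrt{q/m'}+\|\mathbf v\|\Big)=O(q^{-1/2}).$$
This proves (14).

*Step II. The unpenalized estimator.* We use Le Cam's discretization argument. By Theorem 3.3, $\tilde\phi-\phi=O_{\mathbb P}(n^{-1/2})$, and $\tilde\phi$ lies in a deterministic lattice whose mesh is of order $n^{-1/2}$. With probability as close to one as desired, it thus takes one of a bounded number of deterministic values within $O(n^{-1/2})$ of $\phi$.

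Relation (14) therefore holds at $\tilde\phi$ and at each $\tilde\phi+n^{-1/2}\mathbf u_j$. It follows that $\hat{\mathbf J}\to f(0)\Upsilon$ in probability, and that
$$\hat{\mathbf J}\sqrt n(\hat\phi-\phi)=\Xi_n+o_{\mathbb P}(1). \tag{15}$$

*Step III. The penalized estimator.* Define $\varphi$ by $\varphi_j=0$ for $j\notin\mathcal A$ and
$$n\big(\hat{\mathbf J}(\varphi-\hat\phi)\big)_j=-\lambda_n|\hat\phi_j|^{-g}\,\mathrm{sgn}(\phi_j),\qquad j\in\mathcal A .$$
The right-hand side is $o_{\mathbb P}(\sqrt n)$. By (15),
$$\sqrt n(\varphi-\phi)_{\mathcal A}=\big(f(0)\Upsilon_{\mathcal A}\big)^{-1}(\Xi_n)_{\mathcal A}+o_{\mathbb P}(1). \tag{16}$$
In particular, with probability tending to one, $\mathrm{sgn}(\varphi_j)=\mathrm{sgn}(\phi_j)$ for all $j\in\mathcal A$.

For $j\notin\mathcal A$, we have $n(\hat{\mathbf J}(\varphi-\hat\phi))_j=O_{\mathbb P}(\sqrt n)$, whereas
$$n^{-1/2}\lambda_n|\hat\phi_j|^{-g}=n^{(g-1)/2}\lambda_n\,|\sqrt n\hat\phi_j|^{-g}\longrightarrow\infty$$
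in probability. With probability tending to one, $\varphi$ thus satisfies the Karush–Kuhn–Tucker conditions of the strictly convex problem (8), and equals $\hat\phi^*$. This proves (ii), and (16) gives (i). ∎

### 5.2. Lemma proofs

**Proof of Lemma 2.1.** (i) Put $\Lambda_\zeta(z)=\mathbb E[\zeta\exp(\mathbf y^tz-\|\mathbf y\|^2/2)]$. The density of $\mathbf y+G$ with respect to the standard Gaussian law is $\Lambda_1$, and
$$\mathbb E[\zeta\mid\mathbf y+G=z]=\Lambda_\zeta(z)/\Lambda_1(z).$$
The left-hand side of (i) therefore equals $\mathbb E[\Lambda_\zeta(G)^2/\Lambda_1(G)]$.

Since $\mathbf y$ is centred, Jensen's inequality gives $\Lambda_1\ge\exp(-\mathbb E\|\mathbf y\|^2/2)$. With an independent copy $(\zeta',\mathbf y')$ of $(\zeta,\mathbf y)$, we have $\mathbb E\Lambda_\zeta(G)^2=\mathbb E[\zeta\zeta'\exp(\mathbf y^t\mathbf y')]$. Expanding the exponential gives (i).

(ii) The density of the law of $\pm\mathbf y+G$ with respect to that of $\sigma\mathbf y+G$ is $1\pm\mathbb E[\sigma\mid\sigma\mathbf y+G]$. The Kullback divergence is at most the chi-square divergence, which equals $\mathbb E(\mathbb E[\sigma\mid\sigma\mathbf y+G])^2$. Apply (i) to the pair $(\sigma,\sigma\mathbf y)$. The terms with $k$ even or $k=1$ vanish. ∎

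**Proof of Lemma 3.1.** In each case
$$S=\sum_a c_a(\varepsilon_{j_a}-\varepsilon_{j'_a}),$$
with at most $2d+1$ terms, all indices distinct, and $|c_a|\le C$. Moreover $\max_a|c_a|\ge c$. For the coordinate 0, this holds because the two errors $\varepsilon_{i_0}$ form a pair with coefficient 1. For a coordinate $j\ge1$, the coefficients of one block satisfy $|\sum_ac_a(V_{i_a,j}-V_{i'_a,j})|=1$, and the design is bounded.

Thus $S$ is symmetric and has a density bounded by $C$. Since $\mathbb E\,\mathrm{sgn}(S+u)=\mathbb P[|S|\le u]$, the upper bound follows.

For the lower bound, write $S=S'-S''$ with $S',S''$ independent and equally distributed. By (A2), some interval of length $C$ contains $S'$ with probability at least $2^{-2d-1}$. Cut it into $\lceil C/u\rceil$ intervals of length at most $u$. By the Cauchy–Schwarz inequality, $S'$ and $S''$ fall in the same one with probability at least
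$$4^{-2d-1}/\lceil C/u\rceil\ge c\min(u,1).\qquad∎$$

**Proof of Lemma 3.2.** Each statistic $D_a$ in (4) and (5) is a normalized sum of $m$ independent signs, and has variance at most 1. By Lemma 3.1:

* a sign comparing two units of one phase has mean zero;
* a sign comparing a pure unit of phase $r+1$ with a pure unit of phase $r$ has a mean of the same sign as $\beta_{r+1,a}-\beta_{r,a}$, and for the coordinate with the largest jump its absolute value is at least $c\kappa_r$;
* every sign involving only phases $r$ and $r+1$ has mean at most $C\kappa_r$ in absolute value.

(i) The first statement is Chebyshev's inequality. If unit $k$ is mixed by the change $r$, the $m$ preceding units lie in phase $r$ and the $m$ following units lie in phase $r+1$. Hence $|\mathbb ED_a|\ge c_1\sqrt m\,\kappa_r$ for some $a$, where $c_1\le1$ is a positive constant.

If $c_1\sqrt m\,\kappa_r\ge2A$, then $e_r=1$ and $\mathbb E\alpha_k\le C/(m\kappa_r^2)$, so that $\kappa_r\mathbb E\alpha_k\le C/\sqrt m$. Otherwise $\kappa_r\le CA/\sqrt m$, and then $\kappa_r\le CA\sqrt{e_r/m}$.

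(ii) The two factors of each term of (5) use disjoint units, and are independent. Regard $\mathbb E\chi(D)$ as a function of the $m$ means of the signs. It vanishes at the origin, because $\chi$ is odd. Its partial derivatives are
$$\tfrac12\,\mathbb E\big[\chi(D'+m^{-1/2})-\chi(D'-m^{-1/2})\big]\in[0,m^{-1/2}], \tag{17}$$
where $D'$ is the normalized sum of the other $m-1$ signs. If $k$ sees no change, all the means vanish and $\mathbb Ew_k=0$.

Let $k_r$ be the first unit containing an observation of phase $r+1$. An index that sees the change $r$ satisfies $k<k_r\le k+5m$, so there are at most $5m$ of them.

Fix such an index and a coordinate $a$. Suppose that $\beta_{r+1,a}\ge\beta_{r,a}$; the other case is symmetric. At most one sign in the two factors involves a mixed unit, and all the others have nonnegative means. By (17), one factor has mean in $[0,C\sqrt{e_r}]$, and the other has mean at least $-C\kappa_r/\sqrt m$. Since $\kappa_r\le\sqrt{e_r}$, we obtain $\mathbb Ew_k\ge-Ce_r/\sqrt m$.

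Now consider the $m$ indices with $k+2m<k_r\le k+3m$. They lie in the range of (6), because each phase has at least $14m$ pure units. For them, every sign in (5) compares a pure unit of phase $r+1$ with a pure unit of phase $r$. Every term of (5) thus has a nonnegative mean.

Take the coordinate with the largest jump, which we may suppose nonnegative. All its signs have mean at least $\mu=\min(c\kappa_r,m^{-1/2})$. When the means have a common value in $[0,m^{-1/2}]$, we have $\mathbb ED'^2\le2$, so that $\mathbb P[|D'|\le3]\ge7/9$. Each derivative (17) is then at least $7/(9\sqrt m)$.

Integrating along the diagonal and using monotonicity, both factors have mean at least $\frac79\sqrt m\,\mu\ge c\sqrt{e_r}$. Hence $\mathbb Ew_k\ge ce_r$. ∎

**Proof of Lemma 4.1.** (i) In a cell lying in phase $r$,
$$R_{ii'}(\phi+\mathbf v)=\varepsilon_i-\mathbf X_i^t\mathbf v-S_{ii'}-W_{ii'},$$
where
$$S_{ii'}=\check b-b_r+\tfrac12(\mathbf Z_i+\mathbf Z_{i'})^t(\check\gamma-\gamma_r),\qquad W_{ii'}=\tfrac12(\mathbf Z_i-\mathbf Z_{i'})^t(\hat\gamma-\gamma_r).$$
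The variables $\varepsilon_i$, $S_{ii'}$ and $W_{ii'}$ are independent. Exchanging the two errors of every pair $(i_a,i'_a)$ reverses the sign of $\hat\gamma-\gamma_r$, so this vector is symmetric.

Since $S_{i'i}=S_{ii'}$ and $W_{i'i}=-W_{ii'}$, the residuals $R_{ii'}(\phi)$ and $R_{i'i}(\phi)$ have the same law. Their coefficients in $\mathbf s_k$ are opposite. Hence $\mathbb E\,\mathbf s_k(\phi)=0$.

Put
$$\Delta=\min\big(1,\ \|\hat\gamma-\gamma_r\|+\|\check\theta-\theta_r\|+|\check b-b_r|\big).$$
The difference $\check b-b_r$ is within $M\|\check\theta-\theta_r\|$ of the empirical $\tau$th quantile of $h$ errors. Apply Hoeffding's inequality, with Lemma 3.1 for the medians and (A4) for this quantile. We obtain $\mathbb P[\Delta\ge u]\le C\exp(-chu^2)$ for $0<u\le1$. Thus
$$\mathbb E\Delta\le Ch^{-1/2},\qquad\mathbb E\Delta^4\le Ch^{-2}.$$

By (A2) and (A4), $|f(y)-f(0)|\le C\min(|y|,1)$ for all $y$. Consequently, uniformly in $i,i'$,
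$$\mathbb E\psi_\tau\big(R_{ii'}(\phi+\mathbf v)\big)-\mathbb E\psi_\tau\big(R_{ii'}(\phi)\big)=-\big(f(0)+o(1)\big)\mathbf X_i^t\mathbf v .$$
Summing and using (7) gives the stated mean.

Next, because $\sum\mathbf a_i=0$,
$$\mathbf s_k(\phi+\mathbf v)-\mathbf s_k^0=\sum_i\frac1{n_0}\sum_{i'}(\mathbf a_i-\mathbf a_{i'})\big\{\psi_\tau(R_{ii'}(\phi+\mathbf v))-\psi_\tau(\varepsilon_i)\big\}.$$
Condition on $(\hat\gamma,\check\theta,\check b)$, and suppose first that $\Delta<1$. The terms indexed by $i$ are independent and bounded, and they vanish unless $|\varepsilon_i|\le C(\Delta+\|\mathbf v\|)$. The conditional variance is therefore at most $Cq(\Delta+\|\mathbf v\|)$.

The conditional mean is
$$-\frac1{n_0}\sum_{i,i'}(\mathbf a_i-\mathbf a_{i'})\big\{F(S_{ii'}+W_{ii'}+\mathbf X_i^t\mathbf v)-\tau\big\}.$$
Expand $F$ to first order at zero. The term linear in $S_{ii'}$ vanishes by symmetry in $(i,i')$, and the term linear in $W_{ii'}$ vanishes by (7). The conditional mean thus has norm at most $Cq(\Delta^2+\|\mathbf v\|)$.

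Both bounds are trivial when $\Delta=1$. Since $h\ge q^{3/4}$ and $q\le\log n$,
$$\mathbb E\|\mathbf s_k(\phi+\mathbf v)-\mathbf s_k^0\|^2\le C\big(qh^{-1/2}+q^2h^{-2}+q\|\mathbf v\|+q^2\|\mathbf v\|^2\big)=o(q).$$

(ii) Compare the cell with a fictitious one that has the same errors and follows phase $r$ throughout. The responses differ by at most $C\|\beta_{r+1}-\beta_r\|$. The block estimates, the medians and the empirical quantile are Lipschitz functions of the responses for the maximum norm, with constant $C$.

Hence $R_{ii'}(\phi+\mathbf v)$ differs from the fictitious $R_{ii'}(\phi)$ by at most $C(\|\beta_{r+1}-\beta_r\|+\|\mathbf v\|)$. The latter has a density bounded by $M$. The two values of $\psi_\tau$ therefore differ with probability at most $C(\kappa_r+\|\mathbf v\|)$. The fictitious score has mean zero by (i), and the sum of the norms of its coefficients is at most $Cq$. This proves (ii). ∎
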